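# How Much Can Saturation Help in Linear Submodular Bandits with Probabilistic Coverage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue and Guestrin suggested that their regret bound for linear submodular bandits might improve when a list of articles saturates the user's interests. We study how far such an improvement can go. We consider probabilistic coverage with $d\ge3$ topics, $L\ge2$ slots and preference weights of total mass at most one. Regret is measured against the best list, and computation is unrestricted. Suppose the best lists leave total interest at most $\Lambda\in[1,T]$ uncovered over $T$ days. For fixed $d$ and $L$, we prove lower and upper bounds on the minimax regret that, up to logarithms, both have the form

$$\min\Big\{\sqrt T,\ \big(\Lambda^{1-\kappa}T^{\kappa}\big)^{2/3}\Big\}.$$

The lower bound holds with $\kappa=(d-2)/(L+d)$. The upper bound holds with $\kappa=d/L$ when $\Lambda\ge T^{2d/(L+2d)}$, and with $\kappa=2d/L$ otherwise. In particular, the usual small-loss rate $\sqrt\Lambda$ is unattainable. When $L<d$, regret of order $\sqrt T$ persists even if the best lists leave nothing uncovered. The lower bounds also hold against the clairvoyant greedy list.

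## 1 Introduction

A system that recommends lists of articles must learn from clicks which topics its user cares about, while avoiding redundancy within each list. Yue and Guestrin [1] formalized this task as the linear submodular bandits problem. For $d$ topics, $L\le d$ slots and $T$ days, their algorithm LSBGreedy comes within $\tilde O(d\sqrt{LT})$ of a $(1-1/e)$ fraction of the optimal reward.

In their simulations, LSBGreedy and a competitor with a weaker guarantee performed alike once lists had ten articles. They attributed this to saturation of the user's interests, and suggested that their bound might admit a refinement [1, Section 5.1]. A natural measure of saturation is the total interest $\Lambda$ that the best lists leave uncovered. By analogy with small-loss bounds for other bandit problems, one would hope to replace $\sqrt T$ by $\sqrt\Lambda$. Two obstacles stand in the way.

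**Obstacle 1: uncovered interest generates no clicks.** A nearly perfect list still produces noisy feedback. To compare two good articles precisely, the system may have to show one below the other, so that the lower slot reports only on what the upper article missed. This spends a slot on a redundant article.

**Obstacle 2: a saturating list may have no cheap slot.** Suppose each topic is covered by $L/d$ equally effective articles of its own, and a fraction $q$ of it remains uncovered. Dropping one of those articles raises that fraction to $q^{1-d/L}$, which is far larger than $q$ when $q$ is small.

In this paper, we show that these two obstacles essentially determine the value of saturation. We work with probabilistic coverage, weights of total mass at most one, $d\ge3$, $L\ge2$, and regret against the best list. The first obstacle yields an exponent of $2/3$ in place of $1/2$. The second replaces $\Lambda$ by roughly $\Lambda^{1-d/L}T^{d/L}$. Both already appear in an example with $L+1$ articles and two possible users.

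We complement the example with an algorithm that enumerates lists and does not need to know $\Lambda$. Its analysis rests on a structural fact. When $L>d$, any two lists can be joined by a sequence of sets of at most $L$ articles that gives up at most a $d/L$ fraction of each topic's logarithmic coverage. As a result, the coefficient $d/L$ is asymptotically sharp, for large $d$ and $L/d$, whenever $\Lambda\ge T^{2d/(L+2d)}$. For smaller $\Lambda\ge1$, it is asymptotically sharp within a factor of two.

## 2 Probabilistic Coverage and Saturation

We use the coverage model of El-Arini et al. [2], on which the case study in [1] is based. Article $a$ covers topic $i$ with a known probability $P(i|a)\in[0,1]$. A set $A$ leaves topic $i$ uncovered with probability

$$u_i(A)=\prod_{a\in A}\big(1-P(i|a)\big).$$

A user is a vector in $\mathcal W=\{w\in\mathbb R_+^d:\|w\|_1\le1\}$. This normalization makes every marginal gain a valid click probability. The utility of $A$ is $F(A|w)=w^\top(\mathbf 1-u(A))$, which is monotone and submodular.

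**Uncovered Interest.** Maximizing $F(A|w)$ is the same as minimizing $U(A|w)=w^\top u(A)$. The *gain* of adding $a$ to a set $B$ is $U(B|w)-U(B\cup\{a\}|w)$.

**A Power Inequality.** For $w\in\mathcal W$, $v\in[0,1]^d$ and $0<\kappa<1$, Hölder's inequality gives

$$\sum_i w_iv_i^{1-\kappa}\le (w^\top v)^{1-\kappa}.\tag{1}$$

Throughout, logarithms are natural, $0^0=1$ and $0\log0=0$.

## 3 Problem Formulation

We follow the protocol of [1], with $d\ge3$, $L\ge2$, $T\ge3$ and an unknown user $w^*\in\mathcal W$. On each day $t=1,\dots,T$:

- The algorithm sees a finite pool $\mathcal A_t$ of at least $L$ articles. The pool may depend on the past.
- It recommends a *list* $A_t$, that is, an ordered set of $L$ articles from the pool.
- It observes a reward in $[0,1]$ for each slot. Given the past and the list, the rewards are independent. The mean of each is the gain, under $w^*$, of that article over the articles above it.

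Let $U_t$ be the least value of $U(A|w^*)$ over the lists of day $t$. We define

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(U(A_t|w^*)-U_t\big),\qquad \Lambda_T=\sum_{t=1}^TU_t.$$

For $0\le\Lambda\le T$, let $R^*(T,\Lambda)$ be the minimax value of $\mathbf E[\mathrm{Reg}(T)]$ over environments in which $\Lambda_T\le\Lambda$ always holds. Algorithms may be randomized and may use unlimited computation.

The theorem in [1] uses the benchmark $(1-1/e)OPT$. That benchmark concedes a constant fraction of the reward, which hides the small differences at issue here. The simulations in [1] also compare with the *clairvoyant greedy* list, built greedily using $w^*$. Our upper bounds carry over, in expectation, to both benchmarks. Our lower bounds carry over to the second.

## 4 Algorithm and Main Results

Our algorithm, ProbeLSB (Algorithm 1), maintains a confidence set $C_t\subseteq\mathcal W$. It takes a measurement only when the information justifies the possible regret, in the spirit of information-directed sampling [16, 17].

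**Probing.** A *probe* is a pair $B\subseteq B'\subseteq\mathcal A_t$ with $|B'|\le L$. Its feature vector is $x=u(B)-u(B')\in[0,1]^d$. To run it, we recommend $B$, then $B'\setminus B$, then arbitrary further articles. The total reward $Y$ of the articles in $B'\setminus B$ has mean $(w^*)^\top x$.

**Fitting a Model.** Given past observations $(x_s,Y_s)$, let

$$J_t(w)=\sum_{s<t}\big(w^\top x_s-Y_s\log (w^\top x_s)\big),\qquad D_t(w,w')=\sum_{s<t}\Big(\sqrt{w^\top x_s}-\sqrt{w'^\top x_s}\Big)^2 .$$

We minimize the Poisson loss $J_t$ over the grid $\mathcal G=\{0,\frac1{dT},\frac2{dT},\dots,1\}^d$. For a failure probability $\delta\in(0,1)$, set

$$\beta=1+2\log(|\mathcal G|/\delta),\qquad \Gamma=36\beta d\log(1+T^2)=O\big(d^2\log^2(dT/\delta)\big).$$

**Measuring Risk and Information.** For a set $B$ of at most $L$ articles, let $\mathrm{gap}_w(B)=U(B|w)-\min_AU(A|w)$, where $A$ ranges over the day's lists. The *risk* of $B$ is $\rho_t(B)=\max_{w\in C_t}\mathrm{gap}_w(B)$. Adding articles never increases risk. The *width*, *variance bound* and *information* of a feature vector $x$ are

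$$\omega_t(x)=\max_{w,w'\in C_t}(w-w')^\top x,\qquad \nu_t(x)=\frac1T+\max_{w\in C_t}w^\top x,\qquad I_t(x)=\frac{\omega_t(x)^2}{\nu_t(x)}.$$

**Pricing Information.** The algorithm will pay risk $\gamma_t$ per unit of information. This price grows with the risk accepted on days without a probe, which removes the need to know $\Lambda$.

**Algorithm 1** ProbeLSB

```
 1: input: T, δ
 2: C_0 ← 𝒲,  K_1 ← 1
 3: for t = 1, ..., T do
 4:     w_t ← a minimizer of J_t over the grid 𝒢
 5:     C_t ← {w ∈ C_{t-1} : D_t(w, w_t) ≤ β}     // if empty, act arbitrarily from now on
 6:     γ_t ← K_t / Γ
 7:     if some probe (B, B') has ρ_t(B') ≤ γ_t I_t(u(B) − u(B')) then
 8:         run it and record (x_t, Y_t);  K_{t+1} ← K_t          // probing day
 9:     else
10:         recommend a list of least risk, and call its risk G_t
11:         (x_t, Y_t) ← (0, 0);  K_{t+1} ← K_t + G_t             // exploiting day
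12:     end if
13: end for
```

We now state our results, beginning with the lower bound. They use the *effective horizon*

$$V_\kappa=\Lambda^{1-\kappa}T^\kappa,$$

which increases from $V_0=\Lambda$ to $V_1=T$.

**Theorem 1.** *Let $k$ be an integer with $1\le k<d/2$, let $m=\lceil (L-1)/(d-2k)\rceil$, and let $0\le\Lambda\le T$. Then*

$$R^*(T,\Lambda)\ \ge\ 2^{-10}\min\Big\{k\sqrt T,\ \frac{(kV_{1/m})^{2/3}}{L},\ \frac{V_{1/m}}{L}\Big\}.$$

*The bound is witnessed by instances with Bernoulli rewards and one fixed pool of $L-1+2^k$ articles, on which the clairvoyant greedy list is optimal.*

**Theorem 2.** *With probability at least $1-\delta$, ProbeLSB satisfies all of the following, where $V_\kappa$ is evaluated at $\Lambda=\Lambda_T$ and the hidden constants are absolute.*

*(a) $\mathrm{Reg}(T)=O(\sqrt{\Gamma T})$.*

*(b) If $L>d$, then $\mathrm{Reg}(T)=O(L\Gamma+LV_{d/L})$.*

*(c) The bound*

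$$\mathrm{Reg}(T)=O\Big((N^2\Gamma)^{1/3}\,V_\kappa^{2/3}+N^2\Gamma\,T^{2\kappa/(1+2\kappa)}\Big)$$

*holds with $(\kappa,N)=(d/L,\,4^L)$ if $L>d$, and with $(\kappa,N)=((2d+1)/L,\,5L\log L)$ if $L>2d+1$.*

Together, the theorems bound the minimax regret at every level of saturation.

**Corollary 1.** *Fix $d$ and $L$, and let $1\le\Lambda\le T$. Then*

$$\Omega\Big(\min\big\{\sqrt T,V_{\kappa_-}^{2/3}\big\}\Big)\ \le\ R^*(T,\Lambda)\ \le\ O\Big(\min\big\{\sqrt T,V_{\kappa_+}^{2/3}\big\}\log^2T\Big),$$

*with constants depending on $d$ and $L$, where*

$$\kappa_-=\Big\lceil \frac{L-1}{d-2}\Big\rceil^{-1}\ge\frac{d-2}{L+d},\qquad \kappa_+=\begin{cases}d/L&\text{if }\Lambda\ge T^{2d/(L+2d)},\\ 2d/L&\text{otherwise.}\end{cases}$$

For example, suppose $d-2$ divides $L-1$ and $\Lambda\ge T^{2d/(L+2d)}$. Then the two coefficients are $(d-2)/(L-1)$ and $d/L$.

**Corollary 2.** *The following hold with absolute constants.*

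*(a) If $L<d$ and $T\ge d^2L^6$, then $R^*(T,0)=\Omega((d-L)\sqrt T)$. If moreover $L\le d/2$, then $R^*(T,\Lambda)=\tilde\Theta(d\sqrt T)$ for every $\Lambda\in[0,T]$.*

*(b) If $L\ge d$, then $R^*(T,0)=0$.*

*(c) If $L\ge3d\log T$ and $1\le\Lambda\le T$, then $R^*(T,\Lambda)$ equals $\min\{\sqrt T,\Lambda^{2/3}\}$ up to factors polynomial in $L$.*

Thus $L=d$, the longest list allowed in the theorem of [1], is exactly the length at which perfect saturation first removes the $\sqrt T$ growth. All proofs are in Appendix A.

## 5 The Hard Instance

We now describe the example behind Theorem 1. Set

$$f=\min\{d-2k,\,L-1\},\qquad q=\frac{\Lambda}{2T},\qquad p=\frac1{16L},\qquad h=\frac{q^{1-1/m}}{16L}.$$

The claimed lower bound is zero if $h=0$, so assume $h>0$, and set

$$\eta=\min\Big\{\frac1{8\sqrt T},\ \Big(\frac{h^2}{20LkT}\Big)^{1/3},\ \frac h{8k}\Big\}.\tag{2}$$

**Topics and Users.** There are $f$ *background* topics and $2k$ *twin* topics $(j,b)$, where $1\le j\le k$ and $b\in\{0,1\}$. Any remaining topics are unused. For each $\theta\in\{0,1\}^k$, the user $w^\theta$ puts weight $1/(4f)$ on each background topic and weight $1/(4k)$ on each topic $(j,\theta_j)$. All other weights are zero.

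**Filler Articles.** Choose integers $m_1,\dots,m_f\in[1,m]$ with sum $L-1$. This is possible because $f\le L-1\le fm$. Background topic $i$ has $m_i$ *fillers*. Each covers topic $i$ with probability $1-q^{1/m_i}$ and covers nothing else.

**Lead Articles.** For each $v\in\{0,1\}^k$ there is a *lead* $a_v$. It covers each topic $(j,v_j)$ with probability $1$, each topic $(j,1-v_j)$ with probability $1-4k\eta$, and each background topic with probability $p$.

**Intuition.** Take $k=1$ and ignore factors of $L$. The best list consists of all fillers and the correct lead, and the wrong lead costs $\eta$ per day. With one lead per list, the signal $\eta$ is buried in constant noise, so learning takes $1/\eta^2$ days.

Showing both leads reduces the noise, but it displaces a filler at cost about $h$. The second lead then also attracts clicks from the exposed background topic, so its reward has variance about $h$. Learning this way takes $h/\eta^2$ days and costs $h^2/\eta^2$. Balancing this cost against $\eta T$ gives regret $(hT)^{2/3}$.

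## 6 Related Work

**Submodular Bandits.** The model of [1] has been extended to cascade feedback [3], to richer constraints [4], and to pure exploration [5]. Tajdini et al. [6] prove minimax lower bounds for feature-free submodular bandits with aggregate feedback. To our knowledge, the dependence of regret on uncovered interest has not been characterized in these models.

Variance-aware methods remove the polynomial dependence on list length in cascading bandits [7]. Theorem 2(a) is a bound of this familiar kind, and we do not regard it as new. Adapting to reward variance does not by itself exploit saturation. In our instances, every list has a slot whose variance is bounded below by a constant.

**Small-Loss Bounds.** Regret scaling with the square root of the best loss is attainable in combinatorial semi-bandits [8] and contextual bandits [9, 10], where the nonnegative loss is observed directly. For feedback graphs, Lykouris et al. [11] prove upper bounds with exponents $1/2$ and $2/3$.

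The closest negative result that we know is due to Lee et al. [12]. They rule out the usual small-loss bounds on weakly observable graphs, where the minimax regret is already $T^{2/3}$. On strongly observable graphs, where it is $\sqrt T$, they obtain square-root small-loss bounds. Our problem behaves differently from both cases: its minimax regret grows as $\sqrt T$, yet its small-loss exponent for long lists is $2/3$.

**Techniques.** The exponent $2/3$ is the known signature of paying for information in partial monitoring [13, 17]. Our lower bound uses the standard testing method of Assouad. Our confidence sets use the usual conversion from likelihood to Hellinger distance [14] and the elliptical potential argument [15]. Comparing risk with information follows Russo and Van Roy [16] and Kirschner et al. [17].

Paths between good solutions of submodular problems are studied as reconfiguration problems [18]. Our path lemma counts fractional coordinates at vertices of a polytope, as in the Grinberg–Sevast'yanov proof of the Steinitz lemma [19]. Our contributions are the hard instance, the $d/L$ path bound, and the use of such paths to find inexpensive measurements.

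## 7 Discussion of Limitations and Future Work

**Remaining Gaps.** We do not determine the exact exponent for every pair $(d,L)$. When $1\le\Lambda<T^{2d/(L+2d)}$, our bounds on $\kappa$ differ by a factor of about two even for large $d$ and $L/d$. Outside Corollary 2(a), we have not optimized the factors depending on $d$ and $L$. In particular, the coefficient $d/L$ in Theorem 2(c) comes with a factor exponential in $L$, while the version with polynomial factors has coefficient $(2d+1)/L$.

**Benchmarks and Computation.** Our lower bounds do not apply to the benchmark $(1-1/e)OPT$. ProbeLSB enumerates lists and grid points, so it serves to show that the lower bound is nearly tight and is not a practical method. It remains open how much of the benefit of saturation an efficient algorithm can obtain against a suitable greedy benchmark.

## 8 Conclusion

We studied how far saturation can reduce regret against the best list under normalized probabilistic coverage. With fewer slots than topics, it does not change the worst-case exponent of $T$. With more slots, it can replace the horizon by $\Lambda^{1-\kappa}T^\kappa$, where $\kappa=\Theta(d/L)$, but the regret then scales with the $2/3$ power of this quantity.

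# Supplementary Material

## A Theoretical Analysis

The analysis has three parts.

- First, we show that on the hard instance every low-noise observation costs regret. This proves Theorem 1.
- Second, we join any two lists by a path of sets with little uncovered interest.
- Third, we use these paths to show that some list has low risk whenever no probe is worth running. This proves Theorem 2.

### A.1 The Lower Bound

We use the notation of Section 5. There are only $L-1$ fillers, so every list contains a lead. Also $m=\lceil(L-1)/f\rceil$, which gives $fm<2L$.

**Lemma 1.** *Let $B$ be a set of at most $L-1$ articles that includes a lead. For every user $w^\theta$:*

*(a) some filler outside $B$ has gain at least $h/2$ larger than that of every lead outside $B$;*

*(b) every lead outside $B$ has gain at least $h/(5L)$.*

*Proof.* The set $B$ misses at least one filler. If it contains $n$ leads and $j$ fillers of background topic $i$, then $u_i(B)=(1-p)^nq^{j/m_i}$. Let $\zeta$ be the largest of these values over the background topics. It is attained at a topic with a missing filler, so

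$$\zeta\ge(1-p)^Lq^{1-1/m}\ge15Lh.$$

That filler covers its topic with probability at least $1-2^{-1/m}\ge1/(2m)$. Its gain is therefore at least $\zeta/(8fm)\ge\zeta/(16L)$.

Since $B$ contains a lead, the uncovered weight on twin topics is at most $k\eta\le h/8$. Hence any further lead has gain at most $p\zeta/4+h/8$. The difference between the two gains is at least

$$\frac{3\zeta}{64L}-\frac h8\ge\frac{45h}{64}-\frac h8\ge\frac h2.$$

For (b), a lead gains at least $p\zeta/(4f)\ge15h/(64L)\ge h/(5L)$ from the maximizing topic alone. □

**Lemma 2.** *For the user $w^\theta$, the clairvoyant greedy list is optimal and $\Lambda_T\le\Lambda$. A list whose first lead is $a_v$, and which has $s$ further leads, incurs regret at least*

$$\eta\,\|v-\theta\|_1+sh/2.\tag{3}$$

*Proof.* By Lemma 1(a), we can replace the $s$ further leads by fillers one at a time, gaining at least $h/2$ each time. The result consists of $a_v$ and all the fillers. Its uncovered interest is $(1-p)q/4+\eta\|v-\theta\|_1$. Thus $a_\theta$ with all the fillers is optimal, (3) holds, and $\Lambda_T\le qT\le\Lambda$.

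Before any lead is selected, $a_\theta$ has strictly larger gain than every other lead. So greedy selects it as its first lead. By Lemma 1(a), greedy never selects a second one. □

*Proof of Theorem 1.* Fix an algorithm. Let $\mathbf P_\theta$ be the law of the interaction with user $w^\theta$ under Bernoulli rewards, and let $R_\theta$ be the expected regret. Suppose for contradiction that $R_\theta<k\eta T/4$ for every $\theta$.

Let $\theta$ and $\theta'$ differ only in coordinate $j$. In any fixed list, the fillers have the same mean rewards under both users. The contribution of twin pair $j$ to the mean of the first lead lies in $[\frac1{4k}-\eta,\frac1{4k}]$. Its contribution to any later lead lies in $[0,\eta]$. So each lead's mean changes by at most $\eta$.

All means are at most $\|w^\theta\|_1=1/2$. The divergence between Bernoulli laws with such means $\mu,\mu'$ is at most

$$\frac{(\mu-\mu')^2}{\mu'(1-\mu')}\le\frac{2(\mu-\mu')^2}{\mu'}.$$

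The first lead has mean at least $1/4-k\eta\ge1/8$, so it contributes at most $16\eta^2$. By Lemma 1(b), each later lead contributes at most $10L\eta^2/h$. By (3), the expected total number of later leads under $\mathbf P_\theta$ is at most $2R_\theta/h$. The chain rule and (2) now give

$$\mathrm{KL}(\mathbf P_\theta\,\|\,\mathbf P_{\theta'})\le16\eta^2T+\frac{20L\eta^2R_\theta}{h^2}\le16\eta^2T+\frac{5Lk\eta^3T}{h^2}\le\frac12.$$

By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$.

Let $X_j\in[0,1]$ be the fraction of days on which the first lead $a_v$ has $v_j=1$. If $\theta_j=0$ and $\theta'_j=1$, then $\mathbf E_\theta[X_j]+\mathbf E_{\theta'}[1-X_j]\ge1/2$. Averaged over $\theta$, each coordinate is therefore wrong on at least $T/4$ days in expectation. By (3), the average of $R_\theta$ is at least $k\eta T/4$, a contradiction.

We conclude that

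$$R^*(T,\Lambda)\ge\frac{k\eta T}4=\min\Big\{\frac{k\sqrt T}{32},\ \frac{(khT)^{2/3}}{4(20L)^{1/3}},\ \frac{hT}{32}\Big\}.$$

Substituting $hT\ge V_{1/m}/(32L)$ proves the theorem. □

### A.2 Paths Between Lists

A *path* with $n$ steps is a sequence $B_0,\dots,B_n$ of sets of at most $L$ articles such that, in each consecutive pair, one set contains the other. Every step of a path is thus a probe.

**Lemma 3.** *Let $A$ and $A'$ be lists, and let $\bar u_i=\max\{u_i(A),u_i(A')\}$. For either choice of $(\kappa,N)$ in Theorem 2(c), under its condition on $L$, there is a path from $A$ to $A'$ with at most $N$ steps on which every set $B$ satisfies*

$$u_i(B)\le\bar u_i^{\,1-\kappa}\quad\text{for all }i.\tag{4}$$

*Moreover, if $L>d$, some proper subset $B$ of $A$ satisfies $u_i(B)\le u_i(A)^{1-d/L}$ for all $i$.*

*Proof.* Let $E=A\cup A'$. For $a\in E$, define $y(a)\in[0,1]^d$ as follows:

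- If $\bar u_i=1$ or $P(i|a)=1$, let $y_i(a)=1$.
- Otherwise, if $\bar u_i=0$, let $y_i(a)=0$.
- Otherwise, let $y_i(a)=\min\{1,\log(1-P(i|a))/\log\bar u_i\}$.

For $z\in\mathbb R_+^E$, write $y(z)=\sum_az_ay(a)$ and $|z|=\sum_az_a$. In every case $1-P(i|a)\le\bar u_i^{\,y_i(a)}$. We also have $y(\mathbf 1_A)\ge\mathbf 1$ and $y(\mathbf 1_{A'})\ge\mathbf 1$. The first property shows that if $z\in[0,1]^E$ and $y(z)\ge(1-\kappa)\mathbf 1$, then the support of $z$ satisfies (4).

*The case $\kappa=d/L$.* Consider the polytope

$$Q=\{z\in[0,1]^E:\ y(z)\ge(1-d/L)\mathbf 1\}.$$

A point in the relative interior of an $e$-dimensional face has $|E|-e$ linearly independent tight constraints. At most $d$ of these are covering constraints, so the point has at most $d+e$ fractional coordinates. Suppose also that $|z|\le L-d$. If some coordinate is fractional, then at most $L-d-1$ coordinates equal one. If none is, the support has size at most $L-d$. In both cases the support has size at most $L-1+e$.

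The face of $Q$ on which all coordinates outside $A$ vanish contains $(1-d/L)\mathbf 1_A$. It therefore has a vertex $z$ with $|z|\le L-d$. The support of $z$ is a subset of $A$ of size at most $L-1$. Taking $A'=A$, this proves the last assertion of the lemma.

For general $A'$, choose a vertex $z'$ supported in $A'$ in the same way. From any vertex of a polytope, a linear function can be minimized by following edges along which it does not increase. Also, the graph of the minimizing face is connected. Applying these facts to $|\cdot|$ gives an edge path from $z$ to $z'$ on which $|\cdot|\le L-d$.

Now write down $A$, then the supports of the successive vertices and edge midpoints, and finally $A'$. The support of a midpoint contains those of both endpoints and has size at most $L$. So this is a path satisfying (4). After loops are removed, it has at most $2^{|E|}\le4^L$ steps.

*The case $\kappa=(2d+1)/L$.* Consider instead

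$$Q=\{z\in[0,1]^E:\ y(z)\ge(1-2d/L)\mathbf 1,\ |z|\le L-2d\}.$$

Its vertices have at most $d+1$ fractional coordinates. By the same count as before, their supports have size at most $L-d$. Let $\Phi(z)=\sum_{a\notin A'}z_a$ and $z'=(1-2d/L)\mathbf 1_{A'}\in Q$. Starting from $z=(1-2d/L)\mathbf 1_A$, alternate the following two moves.

1. Among the points of $Q$ supported within the support of $z$, move to a vertex minimizing $\Phi$. Call its support $S$, so that $|S|\le L-d$.
2. Move from $z$ to $(1-1/L)z+z'/L$. Let $\xi$ be the part of this vector on $A'\setminus S$, and note that $|\xi|\le1$. Replace $\xi$ by a basic optimal solution of the program $\min\{|\xi'|:\xi'\ge0,\ y(\xi')=y(\xi)\}$ on the same coordinates. This solution has at most $d$ nonzero entries, each at most one.

Both moves stay in $Q$. The first passes to a subset of the support and does not increase $\Phi$. The second passes to a superset of $S$ of size at most $L$, and multiplies $\Phi$ by $1-1/L$.

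After $\lceil2L\log L\rceil$ repetitions, we have $\Phi(z)\le1/L$. Setting the coordinates outside $A'$ to zero then lowers each entry of $y(z)$ by at most $1/L$. The resulting support satisfies (4), and one more step enlarges it to $A'$. The total number of steps is at most $4L\log L+4\le5L\log L$. □

### A.3 The Upper Bound

We first check that the confidence sets are valid and that the total information is bounded.

**Lemma 4.** *With probability at least $1-\delta$, we have $w^*\in C_t$ for all $t\le T$. On this event, $\sum_tI_t(x_t)\le\Gamma$.*

*Proof.* Fix $w\in\mathcal G$, and write $\mu=w^\top x_s$ and $\mu^*=(w^*)^\top x_s$. For $\lambda\ge0$ and $r\in[0,1]$, we have $\lambda^r\le1+(\lambda-1)r$. Independence of the slots then gives $\mathbf E[\lambda^{Y_s}]\le e^{(\lambda-1)\mu^*}$, conditionally on the past and the list. Taking $\lambda=\sqrt{\mu/\mu^*}$ yields

$$\mathbf E\Big[e^{(\mu^*-\mu)/2}(\mu/\mu^*)^{Y_s/2}\Big]\le e^{-(\sqrt\mu-\sqrt{\mu^*})^2/2}.$$

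If $\mu^*=0$, then $Y_s=0$ almost surely, and this holds with the power read as one. It follows that

$$\exp\Big(\tfrac12\big[J_t(w^*)-J_t(w)+D_t(w,w^*)\big]\Big)$$

is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$D_t(w,w^*)\le J_t(w)-J_t(w^*)+2\log(|\mathcal G|/\delta)\quad\text{for all $t$ and all }w\in\mathcal G.$$

Rounding $w^*$ up to the grid raises each mean by between $0$ and $1/T$. Hence $J_t(w_t)\le J_t(w^*)+1$, and so $D_t(w_t,w^*)\le\beta$. This proves the first claim.

For the second, let $\tilde x_s=x_s/\sqrt{\nu_s(x_s)}$ and $M_t=\mathrm{Id}+\sum_{s<t}\tilde x_s\tilde x_s^\top$. Take $w,w'\in C_t$. The confidence sets are nested, so $(\sqrt{w^\top x_s}+\sqrt{w'^\top x_s})^2\le4\nu_s(x_s)$ for $s<t$. The triangle inequality gives $D_t(w,w')\le4\beta$. Therefore

$$\|w-w'\|_{M_t}^2\le2+4D_t(w,w')\le18\beta.$$

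By Cauchy–Schwarz and the bound $I_t\le1$,

$$I_t(x_t)\le18\beta\min\big\{1,\|\tilde x_t\|^2_{M_t^{-1}}\big\}\le36\beta\log\frac{\det M_{t+1}}{\det M_t}.$$

Finally, $\|\tilde x_t\|_2^2\le dT$ implies $\log\det M_{T+1}\le d\log(1+T^2)$. Summing over $t$ completes the proof. □

The next lemma is the main step. A path that is good for $w^*$ could be very risky for other users in $C_t$. We avoid this by following the path only until its first wide step. Up to that point, all users in $C_t$ nearly agree on how the uncovered interest has changed.

**Lemma 5.** *Suppose $t$ is an exploiting day and $w^*\in C_t$. Then:*

*(a) $G_t\le2/\gamma_t$.*

*(b) If $L>d$ and $\gamma_t\ge8L$, then $G_t\le2L\big(U_t^{1-d/L}+1/T\big)$.*

*(c) For $(\kappa,N)$ as in Lemma 3, $\ \sqrt{\gamma_t}\,G_t\le4N\big((2U_t+G_t)^{1-\kappa}+1/T\big)$.*

*Proof.* We drop the subscript $t$. Since the test in Line 7 failed, every probe $(B,B')$ satisfies

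$$\gamma\,\omega^2<\rho(B')\,\nu,\qquad\text{where}\quad\nu\le\frac1T+U(B|w^*)+\omega.\tag{5}$$

The bound on $\nu$ uses $w^*\in C$ and $x\le u(B)$. In particular, every list has positive risk, so $G>0$.

(a) Choose $\tilde w\in C$ and a list $\tilde A$ that jointly maximize $F(\tilde A|\tilde w)$. Let $\omega$ be the width of the probe $(\emptyset,\tilde A)$. For every $w\in C$,

$$\mathrm{gap}_w(\tilde A)\le F(\tilde A|\tilde w)-F(\tilde A|w)\le\omega.$$

Since $\nu\le2$, (5) gives $\gamma\rho(\tilde A)^2<2\rho(\tilde A)$. Hence $G\le\rho(\tilde A)<2/\gamma$.

For the other two parts, let $A^*$ be optimal for $w^*$ and put $r=\rho(A^*)\ge G$. Choose $w'\in C$ with $\mathrm{gap}_{w'}(A^*)=r$, and let $A'$ be optimal for $w'$.

(b) Let $b=r/(2L)$, and suppose for contradiction that $b>U^{1-d/L}+1/T$. By Lemma 3 and (1), some proper subset $B$ of $A^*$ satisfies $U(B|w^*)+1/T\le b$.

By monotonicity and submodularity, some $a\in A'\setminus A^*$ has gain at least $r/L=2b$ over $A^*$ under $w'$. Its gain over $B$ is at least as large. Under $w^*$, its gain over $B$ is at most $b$. So the probe $(B,B\cup\{a\})$ has width at least $b$.

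If the probe $(B,A^*)$ has width at least $b$, select it. Its larger set has risk $r$. Otherwise, every $w\in C$ satisfies $U(B|w)-U(A^*|w)\le2b$. Then $\rho(B\cup\{a\})\le\rho(B)\le r+2b\le2r$, and we select $(B,B\cup\{a\})$.

In both cases the selected probe has risk at most $2r=4Lb$, width $\omega\ge b$, and $\nu\le b+\omega\le2\omega$. Now (5) gives $\gamma b/2<4Lb$, which contradicts $\gamma\ge8L$.

(c) Define

$$g=(w'-w^*)^\top\big(u(A^*)-u(A')\big)=r+\mathrm{gap}_{w^*}(A'),\qquad c=(2U+g)^{1-\kappa}.$$

We have $G\le r\le g\le2$, and hence $g\le2g^{1-\kappa}\le2c$. Take the path $B_0=A^*,B_1,\dots$ to $A'$ given by Lemma 3. Since

$$(w^*)^\top\bar u\le U(A^*|w^*)+U(A'|w^*)\le2U+g,$$

inequalities (1) and (4) give $U(B_j|w^*)\le c$ for every $j$.

By telescoping, the widths of the steps sum to at least $g$. Let the step from $B_{j-1}$ to $B_j$ be the first whose width $\omega$ is at least $g/N$. The earlier widths sum to at most $g$. So for every $w\in C$,

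$$\begin{aligned}\mathrm{gap}_w(B_{j-1})&=\mathrm{gap}_w(A^*)+w^\top\big(u(B_{j-1})-u(A^*)\big)\\&\le r+(w^*)^\top\big(u(B_{j-1})-u(A^*)\big)+g\\&\le c+2g\le5c.\end{aligned}$$

The larger set of this step contains $B_{j-1}$, so its risk is at most $5c$. By (5),

$$\frac{\gamma\,\omega^2}{c+1/T+\omega}<5c.$$

The left side increases with $\omega$, so we may replace $\omega$ by $g/N\le2c$. This gives

$$\frac{\gamma g^2}{N^2}<5c\,(3c+1/T)\le16(c+1/T)^2,$$

and therefore

$$\sqrt\gamma\le4N\,\frac{(2U+g)^{1-\kappa}+1/T}{g}.$$

The right side decreases in $g$. Since $g\ge G$, the claim follows. □

*Proof of Theorem 2.* We work on the event of Lemma 4. Let $K=K_{T+1}$, and set $G_t=0$ on probing days. Exploiting days contribute regret at most $\sum_tG_t=K-1$. Probing days contribute at most $\sum_t\gamma_tI_t(x_t)\le K$. So $\mathrm{Reg}(T)\le2K$, and it remains to bound $K$. Note that $G_t\le1\le K_t$, so $K_{t+1}\le2K_t$.

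(a) Lemma 5(a) gives $K_{t+1}^2-K_t^2\le3K_tG_t\le6\Gamma$. Hence $K^2\le1+6\Gamma T$.

(b) The days with $\gamma_t<8L$ form an initial segment, at the end of which $K_t$ is at most $8L\Gamma+1$. Summing Lemma 5(b) over the remaining days and using concavity,

$$K\le8L\Gamma+1+2L\,(V_{d/L}+1).$$

(c) Lemma 5(c) gives

$$K_{t+1}^{3/2}-K_t^{3/2}\le\tfrac32\sqrt{2K_t}\,G_t\le9N\sqrt\Gamma\,\big((2U_t+G_t)^{1-\kappa}+1/T\big).$$

Summing and using concavity again,

$$K^{3/2}\le1+9N\sqrt\Gamma\,\big(T^\kappa(2\Lambda_T+K)^{1-\kappa}+1\big)\le57N\sqrt\Gamma\;T^\kappa\max\{\Lambda_T,K\}^{1-\kappa}.$$

If $K\le\Lambda_T$, then $K\le(57N\sqrt\Gamma\,V_\kappa)^{2/3}$. Otherwise $K^{1/2+\kappa}\le57N\sqrt\Gamma\,T^\kappa$, which implies $K\le57^2N^2\Gamma\,T^{2\kappa/(1+2\kappa)}$. □

In both corollaries we take $\delta=1/T$, so that the failure event adds at most one to the expected regret.

*Proof of Corollary 1.* The lower bound is Theorem 1 with $k=1$, because $V_{\kappa_-}\ge1$. Theorem 2(a) gives the $\sqrt T$ upper bound. This suffices when $L\le d$, since then $V_{\kappa_+}\ge T$.

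Now let $L>d$, $\kappa=d/L$ and $Z=T^{2\kappa/(1+2\kappa)}=T^{2d/(L+2d)}$. Observe that $(Z^{1-\kappa}T^\kappa)^{2/3}=Z$. If $\Lambda\ge Z$, then $Z\le V_\kappa^{2/3}$, and Theorem 2(c) gives the result.

If $\Lambda<Z$, then $V_\kappa^{2/3}\le Z$. Parts (b) and (c) of Theorem 2 then bound the regret by $O(\min\{V_\kappa,Z\}\log^2T)$. Since $Z=(T/Z)^{2\kappa}\le(T/\Lambda)^{2\kappa}$, we have

$$\min\{V_\kappa,Z\}\le V_\kappa^{2/3}Z^{1/3}\le V_{2\kappa}^{2/3}.\qquad\square$$

*Proof of Corollary 2.* (a) Apply Theorem 1 with $k=\lfloor(d-L+1)/2\rfloor\ge(d-L)/2$. Then $m=1$ and $V_{1/m}=T$ for every $\Lambda$. For $T\ge d^2L^6$, the minimum in Theorem 1 equals $k\sqrt T$. Theorem 2(a) supplies the upper bound $O(d\sqrt T\log(dT))$.

(b) If $U_t=0$, then every topic of positive weight is covered with probability one by some article in the pool. A list containing a maximizer of $P(i|\cdot)$ for each topic $i$ therefore has zero regret. Such a list exists because $L\ge d$.

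(c) The lower bound follows from Theorem 1 with $k=1$, since $V_{1/m}\ge\Lambda\ge1$. For the upper bound, we have $L>2d+1$, and $\kappa=(2d+1)/L$ satisfies $T^\kappa\le e$. Hence $V_\kappa\le e\Lambda$ and $T^{2\kappa/(1+2\kappa)}\le e^2$. Both $N=5L\log L$ and $\Gamma$ are bounded by polynomials in $L$, so parts (a) and (c) of Theorem 2 complete the proof. □
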